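# Counterexamples to the convergence of a double projection algorithm for quasimonotone variational inequalities, and short proofs of corrected statements

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng (2018) stated that a Bregman version of the Solodov–Svaiter algorithm converges strongly in a reflexive Banach space whenever the operator is quasimonotone and uniformly continuous on bounded sets and the dual problem is solvable. We show that this theorem is false. For an explicit problem in the plane satisfying all its hypotheses, the iterates fail to converge from every starting point that is not already a solution. In Hilbert space, strong convergence can fail for a constant operator, and for a pseudomonotone operator it can happen that no weak cluster point is a solution. We give short proofs of two corrected statements. One keeps the algorithm and adds a compactness and a nondegeneracy hypothesis, neither of which can be omitted. The other keeps the hypotheses, needs no quasimonotonicity, and replaces the last step by a known shrinking projection step.

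**MSC:** 47J20; 65K15; 90C33

**Keywords:** Variational inequalities; Bregman projection; Double projection algorithm; Quasimonotone operator; Counterexample

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real reflexive Banach space $\mathbb B$, and $T:\mathbb B\to\mathbb B^*$ is continuous. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A cluster point is the limit of a subsequence. The variational inequality for $(T,C)$ and its dual have the solution sets

$$S=\{x\in C:\langle Tx,v-x\rangle\ge0\ \ \forall v\in C\},\qquad S_D=\{x\in C:\langle Tv,v-x\rangle\ge0\ \ \forall v\in C\}.$$

Testing the dual inequality at $x+t(v-x)$ and letting $t\downarrow0$ gives $S_D\subset S$. The operator is *quasimonotone* on $C$ if, for $x,y\in C$, the inequality $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$. It is *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ already implies this. In that case $S=S_D$.

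Solodov and Svaiter [2] solve such problems in $\mathbb R^n$ by finding a separating half-space through a line search and projecting onto its intersection with $C$. Iusem and Nasri [3] studied a related Bregman method in Banach spaces. Ye and He [4] noted that, when only $S_D\ne\emptyset$ is assumed, earlier methods guarantee just a convergent subsequence. They obtained convergence of the whole sequence in $\mathbb R^n$ by retaining all the half-spaces.

Zheng [1] retains only the newest half-space (Algorithm 3.1 below) and works under the following assumption. Conditions (H1)–(H5) are recalled in Section 2.

**(A)** $S_D\neq\emptyset$, $T$ is uniformly continuous on bounded sets, and the Bregman function $g$ satisfies (H1)–(H5).

The main theorem of that paper is the following.

**Claim Z** ([1, Theorem 4.3]). *Under (A), every infinite sequence produced by Algorithm 3.1 converges strongly to a point of $S$.*

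Quasimonotonicity is absent from the printed statement, but the abstract of [1] assumes it and the proof uses it.

**Claim Z is false, with or without quasimonotonicity, so it cannot be proved as stated.** On $\mathbb R^2=\mathbb C$, take

$$Tx=\varphi(x)\,ix,\qquad \varphi(x)=1-\frac1{\max\{1,\|x\|^2\}}.\tag{1}$$

Outside the unit disc the algorithm reduces to $x^{k+1}=x^k/(1+i\varphi(x^k))$, and its iterates accumulate at every point of the unit circle. The verification (Theorem 4.2) uses only the definition of the algorithm. Theorems 4.3 and 4.4 exhibit two further failures in infinite dimensions.

We prove the conclusion of Claim Z in two corrected forms. Corollary 4.1 treats the original algorithm for quasimonotone $T$ under two extra hypotheses. Theorem 4.5 assumes exactly (A) but changes the last step of the algorithm.

That change is not ours. Projecting the initial point onto nested sets is the shrinking projection method of Takahashi, Takeuchi and Kubota [5]. For nonmonotone problems it appears in Strodiot, Vuong and Nguyen [6], Burachik and Díaz Millán [7], and Deng, Hu and Fang [8]. The results closest to Theorem 4.5 are [7, Theorem 4.11], in $\mathbb R^n$, and [8, Theorem 3], in Hilbert space for weak-to-strong continuous operators. See also [9] for Hilbert space methods without joint weak continuity. The proofs in [7, 8] first analyse cluster points. We begin instead with the standard Cauchy estimate for nested sets, which makes an analysis of weak cluster points unnecessary.

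The counterexamples also draw on earlier ideas. Slow spirals are a familiar obstruction to convergence; see [10] and, recently, [11]. Theorem 4.3 is in the tradition of Hundal's example [12]. It uses a curve with Gaussian inner products lifted by rapidly decreasing heights, as do Bauschke and Tung [13] for alternating projections. We know of no earlier refutation of Claim Z.

## 2 Preliminaries

For a Gâteaux differentiable $g:\mathbb B\to\mathbb R$, put

$$D(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle .$$

The conditions on $g$ in [1] are as follows.

- (H1) Each function $D(x,\cdot)$ has bounded sublevel sets.
- (H2) For some $\mu>0$, $D(x,y)\ge\mu\|x-y\|^2$ for all $x,y$.
- (H3) $g'$ is uniformly continuous on bounded sets.
- (H4) $g'$ maps $\mathbb B$ onto $\mathbb B^*$.
- (H5) $(g')^{-1}$ is uniformly continuous on bounded sets.

All five hold for $g=\frac12\|\cdot\|^2$ on a Hilbert space, which is the choice in all our counterexamples. Expanding the definition of $D$ gives

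$$D(v,q)+D(q,x)-D(v,x)=\langle g'(x)-g'(q),v-q\rangle.\tag{2}$$

The next lemma is standard; see [14].

**Lemma 2.1** *Assume (H2). Let $K\subset\mathbb B$ be nonempty, closed and convex, and let $x\in\mathbb B$. Then $D(\cdot,x)$ has a unique minimizer $q=\Pi_K(x)$ on $K$, and for all $v\in K$,*

$$\langle g'(x)-g'(q),v-q\rangle\le0,\qquad D(v,q)+D(q,x)\le D(v,x).\tag{3}$$

*Proof* By (H2), $g$ is the supremum of its tangent affine functions. So $D(\cdot,x)$ is weakly lower semicontinuous, and it is coercive by (H2). Reflexivity gives a minimizer $q$. The first inequality is the optimality condition at $q$, and the second follows from (2). The second inequality and (H2) give uniqueness. □

In the Hilbert case, $\Pi_K$ is the metric projection, and the first inequality in (3) characterizes it among points of $K$.

We also use that a map which is uniformly continuous on bounded sets is bounded on every ball. To see this, divide each segment from the centre into a fixed number of sufficiently short pieces.

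## 3 Algorithms and feasibility analysis

**Algorithm 3.1** ([1]) Fix $x^0\in C$ and $\gamma,\sigma\in(0,1)$. For $k=0,1,\dots$ do the following.

*Step 1.* Put $p^k=\Pi_C\big((g')^{-1}(g'(x^k)-Tx^k)\big)$. Stop if $p^k=x^k$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\big\langle Tx^k-T(x^k+t(p^k-x^k)),\,x^k-p^k\big\rangle\le\sigma D(p^k,x^k).\tag{4}$$

Put $y^k=x^k+t_k(p^k-x^k)$ and $H_k=\{v:\langle Ty^k,v-y^k\rangle\le0\}$.

*Step 3.* Put $x^{k+1}=\Pi_{C\cap H_k}(x^k)$.

**Algorithm 3.2** (cf. [5–8]) Put $C_0=C$, keep Steps 1 and 2, and replace Step 3 by

$$C_{k+1}=C_k\cap H_k,\qquad x^{k+1}=\Pi_{C_{k+1}}(x^0).$$

Write $r_k=\|x^k-p^k\|$. The next two lemmas are the usual line search estimates (cf. [1, 2]), proved for both algorithms at once.

**Lemma 3.1** *Under (A), both algorithms are well defined, they stop only at points of $S$, and $S_D\subset H_k$. At each iteration that does not stop,*

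$$\mu r_k\le\|Tx^k\|,\qquad (1-\sigma)\mu\,t_kr_k^2\le\langle Ty^k,x^k-x^{k+1}\rangle.\tag{5}$$

*Proof* The map $g'$ is bijective by (H2) and (H4), so $p^k$ is defined. By (3),

$$\langle Tx^k,v-p^k\rangle\ge\langle g'(x^k)-g'(p^k),v-p^k\rangle\qquad(v\in C).\tag{6}$$

If $p^k=x^k$, this says that $x^k\in S$. Otherwise the right side of (4) is positive, while the left side tends to $0$ with $t$. Hence $t_k$ exists. Since $y^k\in C$, we have $S_D\subset H_k$, so all the sets onto which we project are nonempty.

Taking $v=x^k$ in (6) and using (2) gives

$$\langle Tx^k,x^k-p^k\rangle\ge D(p^k,x^k)\ge\mu r_k^2.$$

This proves the first inequality in (5). Combined with $x^{k+1}\in H_k$ and (4), it also gives

$$\langle Ty^k,x^k-x^{k+1}\rangle\ge\langle Ty^k,x^k-y^k\rangle=t_k\langle Ty^k,x^k-p^k\rangle\ge(1-\sigma)t_kD(p^k,x^k),$$

which proves the second. □

**Lemma 3.2** *Assume (A). If either algorithm produces an infinite bounded sequence with $\|x^{k+1}-x^k\|\to0$, then $r_k\to0$ and*

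$$\liminf_{k\to\infty}\,\langle Tx^k,v-x^k\rangle\ge0\qquad(v\in C).\tag{7}$$

*In particular, every strong cluster point belongs to $S$.*

*Proof* By the first inequality in (5), the sequences $p^k$, $y^k$ and $Ty^k$ are bounded. By the second, $t_kr_k^2\to0$.

Suppose that $r_k\ge\varepsilon>0$ along a subsequence. Along it $t_k\to0$, so eventually the value $t_k/\gamma$ was tried and rejected. The points $w^k=x^k+(t_k/\gamma)(p^k-x^k)$ then satisfy

$$\|w^k-x^k\|\to0,\qquad \|Tx^k-Tw^k\|>\sigma\mu r_k\ge\sigma\mu\varepsilon.$$

This contradicts uniform continuity, so $r_k\to0$. Now (6) and (H3) give

$$\langle Tx^k,v-x^k\rangle\ge\langle Tx^k,p^k-x^k\rangle+\langle g'(x^k)-g'(p^k),v-p^k\rangle\to0 .$$

The last assertion follows from (7) and the continuity of $T$. □

## 4 The convergence of the algorithms

We begin with what is true of the original algorithm.

**Theorem 4.1** *Assume (A), and let $\{x^k\}$ be an infinite sequence produced by Algorithm 3.1.*

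*(i) The sequence is bounded, $r_k\to0$, and every strong cluster point lies in $S$. If a strong cluster point lies in $S_D$, the whole sequence converges strongly to it.*

*If $T$ is also quasimonotone on $C$, the following hold.*

*(ii) If $x^{k_i}\rightharpoonup\bar x\notin S_D$, then $\langle Tx^{k_i},v-x^{k_i}\rangle\to0$ for every $v\in C$.*

*(iii) If the whole sequence converges weakly to $\bar x$, then $\bar x\in S$. If moreover $\bar x\notin S_D$, the convergence is strong.*

*Proof* (i) By (3),

$$D(v,x^{k+1})+D(x^{k+1},x^k)\le D(v,x^k)\qquad(v\in C\cap H_k).\tag{8}$$

For $v\in S_D$, this shows that $D(v,x^k)$ is nonincreasing and $\sum_kD(x^{k+1},x^k)<\infty$. By (H2), the hypotheses of Lemma 3.2 hold. If $x^{k_i}\to\bar x\in S_D$, then (2) gives

$$D(\bar x,x^{k_i})\le\langle g'(\bar x)-g'(x^{k_i}),\bar x-x^{k_i}\rangle\to0.$$

Thus the nonincreasing sequence $D(\bar x,x^k)$ tends to $0$, and $x^k\to\bar x$.

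(ii) Since $\bar x\in C\setminus S_D$, some $u\in C$ satisfies $\langle Tu,\bar x-u\rangle>0$. Given $v\in C$, choose $\theta\in(0,1)$ so small that $w=(1-\theta)u+\theta v$ satisfies $\langle Tw,\bar x-w\rangle>0$. For large $i$ we have $\langle Tw,x^{k_i}-w\rangle>0$, so quasimonotonicity gives

$$(1-\theta)\langle Tx^{k_i},u-x^{k_i}\rangle+\theta\langle Tx^{k_i},v-x^{k_i}\rangle\le0.$$

By (7), both terms have nonnegative lower limits. Hence both tend to $0$.

(iii) As $S_D\subset S$, we may assume $\bar x\notin S_D$ and choose $u$ as in (ii). Since $r_k\to0$, we have $y^k\rightharpoonup\bar x$. By continuity of $T$ at $u$ and boundedness of $\{y^k\}$, there are $\rho>0$ and $k_0$ such that

$$\langle Tw,y^k-w\rangle>0\qquad(k\ge k_0,\ w\in C,\ \|w-u\|\le\rho).$$

Quasimonotonicity puts each such $w$ in $H_k$. By (8), $D(w,x^k)$ is therefore nonincreasing for $k\ge k_0$.

Choose $\theta\in(0,1)$ with $\theta\|x^n-u\|\le\rho$ for all $n$. For $m\ge n\ge k_0$, the function $w\mapsto D(w,x^n)-D(w,x^m)$ is affine, and it is nonnegative at $(1-\theta)u+\theta x^n$. Thus

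$$\theta D(x^n,x^m)\le(1-\theta)\big(D(u,x^n)-D(u,x^m)\big).$$

Since $D(u,x^k)$ converges, $\{x^k\}$ is Cauchy by (H2). Its limit $\bar x$ lies in $S$ by (i). □

*Remark 4.1* Part (ii) is an asymptotic form of the alternative of Hadjisavvas and Schaible [15, Lemma 3.1]; compare [16] for weakly continuous operators. Part (iii) adapts the classical fact that a sequence which is Fejér monotone with respect to a set with interior points converges strongly [17]. Here the interior is taken relative to $C$.

**Corollary 4.1** *Assume (A), let $T$ be quasimonotone on $C$, and suppose that*

*(a) closed bounded subsets of $C$ are compact;*

*(b) every $x\in C$ with $\langle Tx,v-x\rangle=0$ for all $v\in C$ belongs to $S_D$.*

*Then every infinite sequence produced by Algorithm 3.1 converges strongly to a point of $S_D$.*

*Proof* By boundedness and (a), there is a strong cluster point $\bar x$. If $\bar x\notin S_D$, Theorem 4.1(ii) gives $\langle T\bar x,v-\bar x\rangle=0$ on $C$, contrary to (b). Now apply Theorem 4.1(i). □

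Condition (a) holds in finite dimensions, and (b) holds for pseudomonotone operators. The next theorem refutes Claim Z and shows that (b) cannot be omitted.

**Theorem 4.2** *Let $\mathbb B=C=\mathbb R^2=\mathbb C$ and $g=\frac12|\cdot|^2$, and define $T$ by (1). Then (A) holds, $T$ is quasimonotone, and $S$ is the closed unit disc. For all $\gamma,\sigma\in(0,1)$ and all $x^0\notin S$, Algorithm 3.1 produces an infinite sequence whose set of cluster points is the whole unit circle.*

*Proof* The operator is continuous on $\mathbb R^2$, hence uniformly continuous on bounded sets. The set $S$ consists of its zeros, which form the closed unit disc. For all $x,y$,

$$\langle Tx,y-x\rangle=\varphi(x)\langle ix,y\rangle,\qquad\langle Ty,y-x\rangle=\varphi(y)\langle ix,y\rangle.\tag{9}$$

Since $\varphi\ge0$, $T$ is quasimonotone. The second identity also gives $S_D=\{0\}$.

Consider one iteration from a point $x$ with $|x|>1$, and put $s=\varphi(x)\in(0,1)$. Step 1 gives $p=(1-is)x\ne x$. Since $|p|>|x|$, we have $\varphi(p)>s$, so

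$$\langle Tx-Tp,x-p\rangle=s\,(s-\varphi(p))\,|x|^2<0.$$

Step 2 therefore accepts $t=1$, and its half-space is $\{v:\langle ip,v\rangle\le0\}$. As $\langle ip,x\rangle=s|x|^2>0$, Step 3 projects $x$ onto the boundary line $\mathbb Rp$:

$$x^+=\frac{\langle x,p\rangle}{|p|^2}\,p=\frac{x}{1+is}.$$

In particular,

$$|x^+|^{-2}=(1-s)(1+s^2)=1-s(1-s+s^2)<1.$$

Hence the algorithm never stops, and the numbers $s_k=\varphi(x^k)\in(0,1)$ satisfy

$$s_{k+1}=s_k(1-s_k+s_k^2).$$

They decrease to a limit $s<1$ with $s^2(1-s)=0$. So $s_k\to0$ and $|x^k|\to1$. On the other hand, $s_k\ge s_0\prod_{j<k}(1-s_j)$, which forces $\sum_ks_k=\infty$.

Iteration $k$ turns the iterate clockwise through the angle $\arctan s_k$. These angles tend to $0$ and have infinite sum. Every point of the unit circle is therefore a cluster point. □

Condition (a) cannot be omitted either, even for a constant operator.

**Theorem 4.3** *There are a Hilbert space $\mathbb B$, a bounded closed convex set $C$, a constant operator $T$ and a point $x^0\in C$ with the following property. Assumption (A) holds for $g=\frac12\|\cdot\|^2$, and for all $\gamma,\sigma\in(0,1)$ Algorithm 3.1 produces an infinite sequence that converges weakly but not strongly.*

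*Proof* Suppose that $T\equiv e$. Then $p^k=\Pi_C(x^k-e)$ and $t_k=1$. For $v\in C\cap H_k$ we have

$$\langle x^k-p^k,v-p^k\rangle\le\langle e,v-p^k\rangle\le0.$$

So $x^{k+1}=p^k=\Pi_C(x^k-e)$. We construct $C$ so that this iteration follows a prescribed polygonal path.

In $L^2(\mathbb R)$, let $\xi_\theta(\omega)=(4/\pi)^{1/4}\exp(-2(\omega-\theta)^2)$. Then $\langle\xi_\theta,\xi_\eta\rangle=\exp(-(\theta-\eta)^2)$, and $\xi_\theta\rightharpoonup0$ as $\theta\to\infty$. Put $h_n=1/(n+1)$, $\theta_0=0$, $\rho_0=1$, and

$$\theta_{n+1}=\theta_n+h_n,\qquad\rho_{n+1}=\rho_n\exp(-h_n^2-2h_nh_{n+1}),\qquad u_n=\rho_n\xi_{\theta_n}.$$

Then $u_n\rightharpoonup0$, while $\|u_n\|$ decreases to some $\rho_\infty>0$. Direct substitution gives

$$\langle u_n,u_j\rangle=\exp\big(2h_n(\theta_{n+2}-\theta_j)\big)\,\langle u_{n+1},u_j\rangle,$$

and these inner products are positive. Thus $d_n=u_n-u_{n+1}$ satisfies

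$$\delta_n:=\langle d_n,u_{n+1}\rangle>0,\qquad\langle d_n,u_j\rangle\le0\quad(j\ge n+2),\qquad0<\|d_n\|\le2.$$

Choose $b_0,b_1,\ldots>0$ successively so that $N_n=b_n+\|d_n\|^2/b_n$ is an integer and

$$b_n\le b_{n-1}\min\{1/2,\ \|d_n\|/2,\ \delta_{n-1}/8\}\qquad(n\ge1).$$

This is possible because $b+\|d_n\|^2/b$ is continuous in $b$ and tends to infinity as $b\downarrow0$. Put $a_n=\sum_{j\ge n}b_j\le2b_n$. We claim that

$$\langle d_n,u_j-u_{n+1}\rangle\le\frac{\|d_n\|^2}{b_n}(a_j-a_{n+1})\qquad(j,n\ge0).\tag{10}$$

There are three cases.

- For $j=n$ and $j=n+1$, equality holds.
- For $j<n$, the left side is at most $2\|d_n\|$, and the right side is at least $\|d_n\|^2b_{n-1}/b_n\ge2\|d_n\|$.
- For $j\ge n+2$, the left side is at most $-\delta_n$, and the right side is at least $-8b_{n+1}/b_n\ge-\delta_n$.

Let $\mathbb B=\mathbb R\times L^2(\mathbb R)$, $e=(1,0)$ and $v_n=(a_n,u_n)$. Let $C$ be the closed convex hull of the $v_n$. Since $v_n\rightharpoonup0$, we have $0\in C$. Since $\langle e,\cdot\rangle\ge0$ on $C$, we have $0\in S_D$, so (A) holds.

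Put $q_n=(v_n-v_{n+1})/N_n\neq0$. Then $N_n(q_n-e)=(-\|d_n\|^2/b_n,\ d_n)$. By (10) and its equality cases, $\langle q_n-e,\cdot\rangle$ attains its maximum over $C$ at every point of the segment $[v_n,v_{n+1}]$. Therefore $\Pi_C(x-e)=x-q_n$ whenever $x-q_n$ lies on this segment.

Starting from $x^0=v_0$, the iterates thus traverse each segment $[v_n,v_{n+1}]$ in $N_n$ equal steps. They converge weakly to $0$. They include every $v_n$, and $\|v_n\|\ge\rho_\infty$, so they do not converge strongly. □

One might hope to keep the weaker assertion [1, Theorem 4.2] that all weak cluster points are solutions. This fails as well.

**Theorem 4.4** *There are a Hilbert space $\mathbb B=C$, a point $x^0$, and a pseudomonotone operator $T$, Lipschitz on bounded sets and with $S=S_D=\{0\}$, such that the following holds. For $g=\frac12\|\cdot\|^2$ and all $\gamma,\sigma\in(0,1)$, Algorithm 3.1 produces an infinite bounded sequence, none of whose weak cluster points lies in $S$.*

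*Proof* Let $\nu$ be Lebesgue measure on $[\frac12,1]$ plus a unit mass at $1$. Regard $\mathbb B=L^2(\nu;\mathbb C)$ as a real Hilbert space, and put $(Jx)(\omega)=i\omega x(\omega)$. Then $J^*=-J$ and $\frac12\|x\|\le\|Jx\|\le\|x\|$. We define the sequence first and the operator afterwards.

*The sequence.* With $\varphi$ as in (1), let $x^0\equiv1$ and

$$s_k=\varphi(x^k),\qquad p^k=x^k-s_kJx^k,\qquad\lambda_k=\frac{s_k\|Jx^k\|^2}{\|Jp^k\|^2},\qquad x^{k+1}=x^k-\lambda_kJp^k.$$

Put $\varepsilon_k=\|x^k\|^2-1$, so that $\varepsilon_0=\frac12$. Suppose that $\varepsilon_k>0$. Then $s_k\in(0,1)$ and $\varepsilon_k=s_k\|x^k\|^2$. From $\|Jp^k\|^2=\|Jx^k\|^2+s_k^2\|J^2x^k\|^2$ we get $s_k/2\le\lambda_k\le s_k$.

Since $\langle Jp^k,x^k\rangle=s_k\|Jx^k\|^2>0$, the point $x^{k+1}$ is the projection of $x^k$ onto $\{v:\langle Jp^k,v\rangle\le0\}$. Consequently,

$$s_k^2/8\ \le\ \varepsilon_k-\varepsilon_{k+1}=\lambda_ks_k\|Jx^k\|^2\ \le\ s_k\varepsilon_k.$$

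The upper bound gives $\varepsilon_{k+1}\ge(1-s_k)\varepsilon_k>0$, so these statements hold for every $k$. The lower bound gives $\sum s_k^2<\infty$, hence $\varepsilon_k\to0$. The upper bound then forces $\sum s_k=\infty$, so $\tau_k=\sum_{j<k}\lambda_j\to\infty$.

*Its cluster points.* We have

$$x^{k+1}(\omega)=(1-i\lambda_k\omega-\lambda_ks_k\omega^2)\,x^k(\omega).$$

The factor in parentheses never vanishes, and it differs from $\exp(-i\lambda_k\omega)$ by at most $2s_k^2$. Since $\sum s_k^2<\infty$, the products $\exp(i\tau_k\omega)x^k(\omega)$ converge uniformly to a continuous function $w$ without zeros. As $\|w\|=\lim\|x^k\|=1$, it follows that $0<|w(1)|<1$.

Let $\chi$ be the indicator function of $\{1\}$. The Riemann–Lebesgue lemma gives

$$x^k-\exp(-i\tau_k)\,w(1)\chi\rightharpoonup0.$$

Every weak cluster point therefore has norm $|w(1)|\in(0,1)$. In particular, $0$ is not a weak cluster point. Since $\|x^k\|\to1$, there is no strong cluster point, so the set $X=\{x^k:k\ge0\}$ is closed.

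*The operator.* The function $\psi=\varphi+\operatorname{dist}(\cdot,X)$ is Lipschitz and everywhere positive. Put $Tx=\psi(x)Jx$. This operator is Lipschitz on bounded sets and vanishes only at $0$. The identities (9) hold with $\psi$ and $J$ in place of $\varphi$ and $i$. Hence $T$ is pseudomonotone and $S=S_D=\{0\}$.

Since $\psi(x^k)=s_k$, Step 1 at $x^k$ produces $p^k\ne x^k$. Since $\|p^k\|\ge\|x^k\|$, we have $\psi(p^k)\ge s_k$, and so

$$\langle Tx^k-Tp^k,x^k-p^k\rangle=s_k(s_k-\psi(p^k))\|Jx^k\|^2\le0.$$

Thus $t_k=1$ and $H_k=\{v:\langle Jp^k,v\rangle\le0\}$. Algorithm 3.1 therefore produces exactly the sequence above. □

*Remark 4.2* The examples locate two separate errors in [1].

1. The passage from (27) to (28) in [1] lets $\varepsilon\to0$ in an inequality obtained only for $i\ge N$, where $N$ depends on $\varepsilon$. The auxiliary vectors used there have norm at least $1/\|Tx^{k_i}\|$, so they need not be bounded. That argument concludes that every weak cluster point lies in $S_D$. In our Theorem 4.2, $Tx^k\to0$ and no cluster point lies in $S_D$.

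2. The proof of [1, Theorem 4.3] treats $\langle g'(x^{k_i}),x^*-x^{k_i}\rangle$ as vanishing in the limit because the first factor is bounded and the second is weakly null. Along the points $v_n$ of our Theorem 4.3, with $x^*=0$, this pairing tends to $-\rho_\infty^2<0$.

Finally, changing Step 3 restores the full conclusion of Claim Z under its printed hypotheses.

**Theorem 4.5** *Assume (A); no generalized monotonicity is required. Then Algorithm 3.2 either stops at a point of $S$ or produces a sequence that converges strongly to a point of $S$.*

*Proof* Lemma 3.1 covers the case of stopping. Otherwise fix $x^*\in S_D$, which lies in every $C_n$. Since $x^n=\Pi_{C_n}(x^0)$, we have $D(x^n,x^0)\le D(x^*,x^0)$. For $m\ge n$ we have $x^m\in C_n$, so (H2) and (3) give

$$\mu\|x^m-x^n\|^2\le D(x^m,x^0)-D(x^n,x^0).$$

Thus $D(x^n,x^0)$ is nondecreasing and bounded, and $\{x^n\}$ is Cauchy. By Lemma 3.2, its limit lies in $S$. □

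## 5 Conclusion

The main theorem of [1] fails already in the plane, and its assertion about weak cluster points fails in Hilbert space. Under (A) and quasimonotonicity, the original algorithm does converge strongly once conditions (a) and (b) of Corollary 4.1 are added, and neither condition can be omitted. Under (A) alone, strong convergence holds for the shrinking variant, by a proof consisting of the line search estimates and one Cauchy inequality. The cost of that variant is one additional linear constraint in the projection at each iteration.
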